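\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\Club}{\mathrm{Club}}
\newcommand{\Mye}{\mathrm{Mye}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Lone Bidders Shelter Bidding Clubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bidding club model of Leyton-Brown, Shoham and Tennenholtz, bidders arrive in groups of independent random sizes, and a club can withdraw members without the auctioneer noticing. We ask how much of her lost revenue the auctioneer can recover if she may choose any anonymous auction. We require a symmetric equilibrium in which no coordinator can profit while giving each member his equilibrium utility. The answer turns on the bidders who belong to no club. If there are none, and the distribution of valuations is log-concave, she can recover everything. If they occur with any positive probability, no efficient auction recovers anything, and for smooth, strictly regular distributions the optimal revenue is strictly below Myerson's. In this last case we find the exact asymptotics of the gap when the number of groups is large and concentrated. With $M$ bidders expected, it is an explicit constant times $M^{-3}$, whereas auctions that sell only to the highest bidder lose order $M^{-2}$. The bound is attained asymptotically by auctions that favor the clubs.
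\end{abstract}

\section{Introduction}

A bidding club sends its strongest member to an auction and keeps the others at home. Leyton-Brown, Shoham and Tennenholtz \cite{LST} showed that such clubs can operate in a single first-price auction, with every invited bidder joining voluntarily. The allocation stays efficient, and part of the auctioneer's revenue passes to the clubs' coordinators. They also suggested two countermeasures, both of which work by making the club's agreement unenforceable. Suppose, however, that the agreement can be enforced. Could the auctioneer put the coordinators out of business by changing the auction? She might, for instance, reward a club for bringing all of its members. Her difficulty is that a club which brings only one of them looks exactly like a bidder who never had a club. We show when this is the only obstacle, and we compute what it costs her in large markets.

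\subsection{Related Work}

\subsubsection{Collusion in a Given Auction}

Knockout procedures were analyzed by Graham and Marshall \cite{GM} for second-price auctions and by McAfee and McMillan \cite{MM} for first-price auctions. Our environment comes from \cite{LST}; see also the later version \cite{LTBS}. Those two papers design a protocol for a fixed auction and do not optimize over auctions.

\subsubsection{Collusion-Proof Auctions}

The closest results are due to Che and Kim \cite{CK} and Pavlov \cite{Pavlov}, who build on Laffont and Martimort \cite{LM}. They show that a seller can exploit the private information that cartel members hold against one another. Under their assumptions on valuations, Che and Kim find that Myerson's revenue \cite{Myerson} survives collusion if some bidder does not collude, or if there are several cartels, or if the good sometimes goes unsold. These constructions are for a known set of bidders and use knowledge of who may collude with whom. Our environment can have all three of Che and Kim's features, and yet collusion is costly. Indeed, the non-colluding bidder now causes the loss.

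We take from this literature our notion of collusion-proofness, and the idea that the participation constraint of the highest type can make a cartel act as though its valuation were $v+F(v)/f(v)$. Other assumptions about the cartel's powers are studied by Dequiedt \cite{Dequiedt} and by Che, Condorelli and Kim \cite{CCK}.

\subsubsection{Other Work on Hidden Market Structure}

Feldman et al.\ \cite{FMMP} study auctions among intermediaries with captive buyers. Aggarwal et al.\ \cite{ABGP} obtain constant-factor revenue guarantees when the assignment of buyers to intermediaries is unknown. Kudva et al.\ \cite{KDA} give the seller a classifier that predicts who colludes. Chen and Micali \cite{CM} ask coalitions to declare themselves, as we will, with efficiency as the goal. Zeng \cite{Zeng} studies a random population in which identities can be added; in ours they can only be withheld.

\subsection{Distinguishing Features of the Problem}

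Three features of the environment of \cite{LST} drive our results.
\begin{enumerate}
\item The auctioneer does not know how many bidders there are, and she cannot see those who stay away.
\item Group sizes are independent, so groups of all sizes face the same competition.
\item A bidder decides whether to join his club after learning his valuation.
\end{enumerate}
By the first two, a club can imitate any smaller group perfectly. By the third, it cannot simply behave as one buyer.

\subsection{Overview}

Section \ref{model} gives the model. Section \ref{consortium} describes a class of auctions and a condition under which they leave no room for a coordinator. The main results follow in sections \ref{efficient} and \ref{optimal}. They concern symmetric equilibria, valuations with a positive continuous density on $[0,1]$, and coordinators who cannot punish a bidder for declining.
\begin{itemize}
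\item If lone bidders occur, the best efficient auction earns exactly what the first-price auction of \cite{LST} earns with its clubs in operation (theorem \ref{thm-lone}).
\item If they do not occur and the distribution of valuations is log-concave, the auctioneer can earn the full competitive revenue, for any reserve price (theorem \ref{thm-nolone}).
\item If lone bidders occur and the distribution is smooth and strictly regular, the optimal revenue is strictly below Myerson's (theorem \ref{thm-gap}). When the number of groups is large and concentrated, we find the gap up to a factor $1+o(1)$ (theorem \ref{thm-large}). It is governed by a variance of group sizes, whereas the coordinators' take is governed by a mean.
\end{itemize}
Sections \ref{discussion} and \ref{conclusion} discuss the assumptions and conclude.

\section{Auction Model}\label{model}

\subsection{The Economic Environment}

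One good is for sale. There are $N\ge2$ groups of bidders, where $N$ is random with mean $n$ and finite variance. Each group independently has size $k$ with probability $\gamma_k$. The support $S$ of $\gamma$ is finite, and $\gamma_1<1$. A group of size one is a \emph{lone bidder}. A larger group is a \emph{club} and has a coordinator. Each group also has a name, drawn independently and uniformly from $[0,1]$. This is our version of the assumption in \cite{LST} that bidders know their own coordinator, who is one of infinitely many equally likely candidates.

Bidders are risk-neutral. Their private valuations are drawn independently from $F$, which has a positive continuous density $f$ on $[0,1]$. A bidder knows his valuation and the size and name of his group. The auctioneer knows only the distributions.

From the viewpoint of a group of any size, the number $N^\circ$ of other groups satisfies $\Pr(N^\circ=m)=(m+1)\Pr(N=m+1)/n$. Let $\Psi(t)=\E\, t^{N^\circ}$. The highest valuation outside the group then has the continuous, strictly increasing distribution function
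\[
H(v)=\Psi\Big(\sum_k\gamma_kF(v)^k\Big).
\]
We write $V_k$ for the highest valuation in a group of size $k$, and $\phi(v)=v-(1-F(v))/f(v)$.

\subsection{The Auction Mechanism}

Each bidder either sends one message or stays away. An auction maps each finite list of messages to a lottery over allocations and payments, treating the senders symmetrically. A bidder who stays away is unobserved, and he neither receives nor pays anything. Messages may be contingent plans, so auctions that announce the number of participants are included.

We always consider an auction together with a symmetric Bayes-Nash equilibrium. Symmetry means that the expected outcome for a group depends only on its size and, symmetrically, on its members' valuations. All rules are measurable and all equilibrium payments are integrable. If a group of size $k$ pays $T_k$ on expectation, the revenue is $n\sum_k\gamma_kT_k$.

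We use the standard description of incentive compatibility \cite{Myerson}. A bidder's interim probability of winning $X$ and interim utility $U$ are incentive compatible if and only if $X$ is nondecreasing and $U(v)=U(0)+\int_0^vX$. His expected payment is then $\E[\phi(v)X(v)]-U(0)$. In equilibrium $U(0)\ge0$, since he can stay away.

\subsection{Club-Proof Auctions}

Let the other groups follow the equilibrium. Let $\mathcal M_k$ be the set of pairs $(q,t)$ such that some random choice of at most $k$ messages wins the good with probability $q$ at expected total payment $t$. These sets are convex, and
\begin{equation}\label{nested}
(0,0)\in\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots.
\end{equation}

A \emph{protocol} for a club of size $k$ asks the members for their valuations. Based on the reports, the coordinator picks a point of $\mathcal M_k$ and settles with the auctioneer. If the good is won, he gives it to a member or discards it. He also collects payments, of either sign, from the members. The protocol is \emph{acceptable} if truthful reporting is a Bayes-Nash equilibrium and every type of every member gets at least his utility from the auction's equilibrium. The interpretation is that after a refusal the members play that equilibrium with unchanged beliefs.

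An auction is \emph{club-proof} if no acceptable protocol, for any club size in $S$, gives its coordinator a positive expected profit.\footnote{In \cite{LST} a coordinator must also never lose money. This makes no difference when side payments are allowed. If his profit is $Z$, put $g_i(v_i)=\E[Z-\E Z\mid v_i]/k$ and charge member $i$ the additional amount $g_i(v_i)-\frac1{k-1}\sum_{l\ne i}g_l(v_l)-(Z-\E Z)/k$. Interim payments are unchanged, and the profit becomes $\E Z$ with certainty.}

\subsection{Two Benchmarks}

Fix $\rho\in[0,1)$. An auction is \emph{$\rho$-efficient} if it sells to the bidder with the highest valuation when that valuation exceeds $\rho$, and does not sell when it is below $\rho$. For $z\in(0,1)$ let
\[
w(z)=\max\{\rho,H^{-1}(z)\}.
\]
When $z$ is uniform, $w(z)$ is distributed as the valuation that a group must beat. Integrals without limits or a differential are over $z\in(0,1)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. Define
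\[
R_k(v)=\int_v^1\phi\,dF^k,\qquad
\Delta_k(v)=\int_v^1\big[1-F^k-kF^{k-1}(1-F)\big](u)\,du.
\]
The last integrand is the probability that at least two of $k$ valuations exceed $u$. Differentiation shows that
\begin{equation}\label{Rk}
R_k(v)=v\,(1-F(v)^k)+\Delta_k(v).
\end{equation}
A second-price auction with reserve $\rho$ and no collusion earns
\[
\Comp(\rho)=n\sum_k\gamma_k\int R_k(w).
\]
If each club sends only its highest member, it earns
\begin{equation}\label{club}
\Club(\rho)=n\sum_k\gamma_k\int w\,(1-F(w)^k)=\Comp(\rho)-n\sum_k\gamma_k\int\Delta_k(w)<\Comp(\rho).
\end{equation}
By revenue equivalence, $\Club(0)$ is also the revenue in the bidding club equilibrium of \cite{LST}.\footnote{We read the equilibrium bid there as the expected highest rival valuation conditional on winning. As in \cite{HKL}, this weights the bid for $j$ bidders in proportion to $p_jF(v)^{j-1}$. The formula displayed in the 2002 version of \cite{LST} uses the prior weights $p_j$.}

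\section{Consortium Auctions}\label{consortium}

A \emph{consortium auction} is specified by a score function $J_k$ and a rebate $a_k$ for each $k\in S$, and by a reserve score $b_0\ge0$. It also uses functions $g_k$ and a constant $B$, which we choose below.
\begin{enumerate}
\item Each participant declares a name and a valuation. Participants who declare the same name form a consortium.
\item A consortium of size $k\in S$ whose highest declaration is $v$ has score $J_k(v)$. Other consortia have no score. The highest score wins if it is at least $b_0$. The highest member of the winning consortium gets the good, and pays the larger of $b_0$ and the best other score. Ties are broken at random.
\item Each member $i$ of a consortium of size $k\in S$ receives $a_k/k$. If $k\ge2$ he also pays $g_k(v_i)-\frac1{k-1}\sum_{l\ne i}g_k(v_l)$, where the sum is over his fellow members.
\item If $N'$ distinct names were declared, every participant pays $B\,(N'-1-\E N^\circ)$.
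\end{enumerate}
The transfers $g_k$ cancel within a consortium, as in \cite{AGV}. Step 4 is a fair bet in the manner of Cr\'emer and McLean \cite{CMcL}, and its purpose is to stop a club from splitting up.

Against truthful rivals, let $W(b)$ be the probability that a score $b$ wins, and let $P(b)$ be its expected payment in step 2. Put
\[
\underline a_k=\E\big[P(J_k(V_k))-\phi(V_k)\,W(J_k(V_k))\big].
\]

\begin{lemma}\label{lem-suff}
Suppose that the following conditions hold for $k\in S$.
\begin{enumerate}
\item[(i)] $J_k$ is continuous, nonnegative and strictly increasing, and $J_1(v)=v$ if $1\in S$. The function $\Lambda_k(v)=F(v)-f(v)(J_k(v)-v)$ is nondecreasing with values in $[0,1]$.
\item[(ii)] The rebates are nonnegative and nondecreasing in $k$, and $a_k\ge\underline a_k$.
\end{enumerate}
Then, for suitable $g_k$ and $B$, it is an equilibrium to declare one's true name and valuation, the auction is club-proof, and $T_k=\E P(J_k(V_k))-a_k$.
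\end{lemma}

\begin{proof}
\emph{Individual bidders.} Under truthful play, step 4 costs nothing on expectation. A lone bidder faces a second-price auction with a nonnegative lump sum, so truthfulness is optimal for him.

A member of a club of size $k$ who declares $v$ wins with probability $X(v)=F(v)^{k-1}W(J_k(v))$, which is nondecreasing. Let $U^0(v)=(a_k-\underline a_k)/k+\int_0^vX$. Let $g_k(v)$ be $vX(v)-U^0(v)$ minus his interim payment from step 2 and the rebate. This function is bounded, and it has mean zero by the definition of $\underline a_k$. His interim utility is therefore $U^0\ge0$, so he gains neither by misreporting his valuation nor by staying away. If he declares another name, he almost surely raises $N'$ by one, which is unprofitable when $B$ is large.

\emph{Clubs.} Let $\pi(b)=bW(b)-P(b)\ge0$. We claim that for $B$ large,
\begin{equation}\label{support}
bq-t\le\pi(b)+a_k\qquad\text{for all }(q,t)\in\mathcal M_k\text{ and }0\le b\le J_k(1).
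\end{equation}
It suffices to consider deterministic choices of messages. If the club sends no message, or forms one consortium whose size is not in $S$, then $(q,t)=(0,0)$. If it forms one consortium of size $j\in S$, then $j\le k$ and $(q,t)=(W(b'),P(b')-a_j)$ for some $b'$. In this case \eqref{support} follows from $a_j\le a_k$ and the truthfulness of second-price auctions. If it uses several names, then $t\ge B-ka_k\ge J_k(1)$ for large $B$. This proves the claim.

Regard $\Lambda_k$ as a probability distribution on $[0,1]$, placing any missing mass at $1$. For incentive compatible $(X,U)$ we have $\int_{[0,1]} U\,d\Lambda_k-\int_0^1 U\,dF=\int_0^1(F-\Lambda_k)X\,dv$. Consider an acceptable protocol with allocation probabilities $x_i$, interim utilities $U_i$ and expected profit $\Pi$. Since $\Pi+\sum_i\E U_i=\E[\sum_iv_ix_i-t]$, inequality \eqref{support} gives
\[
\Pi+\sum_i\int_{[0,1]} U_i\,d\Lambda_k=\E\Big[\sum_iJ_k(v_i)x_i-t\Big]\le\E\,\pi(J_k(V_k))+a_k.
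\]
Equilibrium play achieves equality here, with $\Pi=0$ and $U_i=U^0$. An acceptable protocol has $U_i\ge U^0$, and so it has $\Pi\le0$.
\end{proof}

\paragraph{Example.} Take two clubs of two bidders each, with uniform valuations. Then $\Comp(0)=3/5$ and $\Club(0)=8/15$. Let $J_2(v)=2v$, $b_0=0$ and $a_2=\underline a_2=7/30$. The winner pays twice the best valuation in the other club, which raises $16/15$, and the rebates return $7/15$. The auction is club-proof and earns $3/5$. Each club would gain in total by bidding less. However, it cannot share out that gain truthfully in a way that satisfies a member with valuation $1$.

\section{Efficient Club-Proof Auctions}\label{efficient}

\subsection{With Lone Bidders}

\begin{theorem}\label{thm-lone}
If $\gamma_1>0$, then for every $\rho\in[0,1)$ the largest revenue of a club-proof $\rho$-efficient auction is $\Club(\rho)$.
\end{theorem}

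\begin{proof}
In such an auction a lone bidder with valuation $v\ne\rho$ wins with probability $H(v)\one_{v>\rho}$. His interim payment therefore satisfies $t_1(v)\le\int w\,\one_{w<v}$. Let a coordinator enter only his highest member, with the message that a lone bidder of that valuation would send. Let him charge each member the equilibrium interim payment of the type that the member reported. Every member then has the same interim allocation and payment as in equilibrium, so the protocol is acceptable. Its profit is $T_k-\E t_1(V_k)$. Hence $T_k\le\int w\,(1-F(w)^k)$ for all $k\in S$, and the revenue is at most $\Club(\rho)$.

To attain the bound, apply lemma \ref{lem-suff} with $J_k(v)=v$, $b_0=\rho$ and $a_k=0$. Here $\Lambda_k=F$ and $\underline a_k=-\int\Delta_k(w)\le0$.
\end{proof}

\subsection{Without Lone Bidders}

When there are no lone bidders, a club of a hundred can still pose as a club of two. One might expect the smallest clubs to provide the same cover that lone bidders did. They do not.

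\begin{theorem}\label{thm-nolone}
If $\gamma_1=0$ and $F$ is log-concave, then for every $\rho\in[0,1)$ there is a club-proof $\rho$-efficient auction with revenue $\Comp(\rho)$.
\end{theorem}

\begin{proof}
The function $\psi=F/f$ is nondecreasing. Give every size the score $J(v)=v+\psi(v)$, and let $b_0=J(\rho)$. The auction is $\rho$-efficient, and condition (i) holds with $\Lambda_k=0$. Take $a_k=\underline a_k$, so that $T_k=\int R_k(w)$ and the revenue is $\Comp(\rho)$. By \eqref{Rk},
\[
a_k=\int\big[\psi(w)(1-F(w)^k)-\Delta_k(w)\big].
\]
Use this formula to define $a_k$ for all $k\ge1$. Since $a_1\ge0$, it remains to show that $a_{k+1}\ge a_k$.

We have $\Delta_{k+1}(v)-\Delta_k(v)=\int_v^1kF^{k-1}(1-F)^2\,du$. Discarding the contribution of $\{z:w(z)=\rho\}$ to the positive term gives
\[
a_{k+1}-a_k\ge\int_\rho^1\psi F^k(1-F)\,dH-\int_\rho^1kF^{k-1}(1-F)^2H\,dv.
\]
There is always a rival group, and it has at least two members. So $H$ is a mixture of the functions $F^m$ with $m\ge2$, and by linearity we may take $H=F^m$. After the substitution $u=F(v)$, the right side becomes
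\[
\int_0^1\Big[\psi(F^{-1}(u))\,\one_{u\ge F(\rho)}\Big]\;u^{m+k-2}(1-u)\big(mu-k(1-u)\big)\,du.
\]
The bracket is nonnegative and nondecreasing. The polynomial that follows it changes sign once, from negative to positive. The integral is therefore at least the value of the bracket at the sign change, multiplied by the integral of the polynomial. The latter equals
\[
\frac{m(m-1)+(m-2)k}{(m+k-1)(m+k)(m+k+1)},
\]
which is positive because $m\ge2$.
\end{proof}

\section{Optimal Club-Proof Auctions}\label{optimal}

Theorem \ref{thm-lone} leaves open that the auctioneer can do better by distorting the allocation. We now allow all auctions.

\subsection{Assumptions}\label{assumptions}

Throughout this section $F$ is \emph{smooth and strictly regular}: $f$ is continuously differentiable and $\phi'>0$ on $[0,1]$. We let $\rho\in(0,1)$ be the root of $\phi$ and write $\Mye=\Comp(\rho)$ for Myerson's revenue. We write $\OPT$ for the supremum of revenue over club-proof auctions. In lemmas \ref{lem-loss}--\ref{lem-discount}, the constants in $O(\cdot)$ depend only on $F$ and $\gamma$.

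Fix an auction, and let $\lambda=(\Mye-\text{revenue})/n$ be its loss per group. Let $Q_k$ be the probability that a group of size $k$ wins, as a function of its valuations. Define
\[
s_k(z)=\Pr(Q_k>z),\qquad s_k^*(z)=1-F(w(z))^k,
\]
and define $w_k(z)\in[0,1]$ by $1-F(w_k(z))^k=s_k(z)$. In Myerson's auction $w_k=w$. Finally, let
\[
r_k=\int R_k(w_k)-T_k,\qquad
\ell_k=\int_0^1\!\int_{w(z)}^{w_k(z)}\big(\phi(v)-\phi(w(z))\big)\,dF^k(v)\,dz.
\]
These definitions give the identity
\begin{equation}\label{loss}
\lambda=\sum_k\gamma_k(r_k+\ell_k)+\int\phi(w)\sum_k\gamma_k(s_k^*-s_k).
\end{equation}

\subsection{Technical Lemmas}

The first lemma says that an auction with a small loss allocates almost as Myerson's does.

\begin{lemma}\label{lem-loss}
In every auction, $r_k\ge0$, $\ell_k\ge0$ and $\sum_k\gamma_k(r_k+\ell_k)\le\lambda$. Moreover, $\|w_k-w\|$ and $\|s_k-s_k^*\|$ are $O(\sqrt\lambda)$.
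\end{lemma}

\begin{proof}
Since $\phi$ is increasing and utilities are nonnegative,
\[
T_k\le\E[\phi(V_k)Q_k]=\int\E[\phi(V_k)\one_{Q_k>z}]\le\int R_k(w_k).
\]
So $r_k\ge0$. The inner integral in $\ell_k$ is at least a constant times $(w_k-w)^2$. Indeed, $\phi'$ is bounded away from zero, and the half of the interval next to $w$ lies in $[\rho/2,1]$, where the density of $F^k$ is also bounded away from zero. It remains to show that the last term of \eqref{loss} is nonnegative.

We use the easy direction of Border's condition \cite{Border}. Let $Q$ and $V$ be the winning probability and the highest valuation of a group of random size. Fix $\zeta\ge H(\rho)$, let $s=\Pr(Q>\zeta)$, and let $A$ be the event of probability $s$ on which $V$ is largest. A group with $Q>\zeta$ can win only if such a group is present, so
\[
n\,\E[Q\one_{Q>\zeta}]\le\E[1-(1-s)^N]=n\,\E[H(V)\one_A].
\]
It follows that $\E(Q-\zeta)^+\le\E(H(V)-\zeta)^+$, that is, $\int_\zeta^1\sum_k\gamma_k(s_k^*-s_k)\,dz\ge0$. The function $\phi(w(z))$ is nondecreasing and vanishes for $z\le H(\rho)$. It is therefore a nonnegative mixture of the indicators $\one_{z>\zeta}$ with $\zeta\ge H(\rho)$, and the result follows.
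\end{proof}

The second lemma shows that every club-proof auction has implicit scores, and that they cannot rise steeply. Let
\[
C_k(q)=\inf\{t:(q',t)\in\mathcal M_k,\ q'\ge q\}
\]
be the cost to a group of size $k$ of winning with probability $q\in[0,1]$. This function is convex and nondecreasing, and it may take the value $+\infty$. By \eqref{nested}, it is nonincreasing in $k$ and $C_k(0)\le0$.

\begin{lemma}\label{lem-score}
There is a constant $L$, depending only on $F$, with the following property. In a club-proof auction, for every club size $k\in S$ we have $T_k=\E C_k(Q_k)$. Furthermore, there is a nondecreasing $L$-Lipschitz function $I_k:[0,1]\to[0,L]$ such that, almost surely, $Q_k$ maximizes $I_k(V_k)\,q-C_k(q)$.
\end{lemma}

\begin{proof}
Let $x^0$, $X^0$ and $U^0$ be the members' equilibrium allocation rule, interim allocation and interim utility. Clearly $T_k\ge\E C_k(Q_k)$. Also $C_k(0)>-\infty$, since otherwise a coordinator could pay each member $U^0(1)$, discard the good and still profit.

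Let $\mathcal X$ be the convex set of symmetric allocation rules $x$ for the club that have a nondecreasing interim allocation $X$ and satisfy $\E C_k(\sum_ix_i)<\infty$. A coordinator can carry out $x$ at a cost arbitrarily close to $\E C_k(\sum_ix_i)$. He can make it acceptable by giving the lowest type the utility $U^0(0)-\min_v\int_0^v(X-X^0)$. Since $kU^0(0)=\E\sum_i\phi(v_i)x_i^0-T_k$, club-proofness implies
\[
\E\sum_i\phi(v_i)(x_i-x_i^0)+k\min_v\int_0^v(X-X^0)+T_k-\E C_k\Big(\sum_ix_i\Big)\le0.
\]
Write the minimum over $v$ as a minimum over probability distributions $\Lambda$ on $[0,1]$, and put $J_\Lambda(v)=v+(F(v)-\Lambda(v))/f(v)$. The left side becomes
\[
\min_\Lambda\Big\{\E\sum_iJ_\Lambda(v_i)(x_i-x_i^0)+T_k-\E C_k\Big(\sum_ix_i\Big)\Big\}.
\]
The expression in braces is concave in $x$. It is affine and weakly continuous in $\Lambda$, which ranges over a compact convex set. Under these conditions the minimax theorem \cite{Fan} allows us to exchange $\sup_x$ and $\min_\Lambda$. So there is a single $\Lambda$ such that
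\begin{equation}\label{dual}
\E\Big[\sum_iJ_\Lambda(v_i)x_i-C_k\Big(\sum_ix_i\Big)\Big]\le\E\sum_iJ_\Lambda(v_i)x_i^0-T_k\qquad\text{for all }x\in\mathcal X.
\end{equation}

We now iron $J_\Lambda$ as in \cite{Myerson}. Let $A(u)=\int_0^uJ_\Lambda(F^{-1}(u'))\,du'$, let $\bar A$ be its convex envelope, and let $\bar J(v)=\bar A'(F(v))$. For nondecreasing $X$ we have $\E[J_\Lambda X]\le\E[\bar JX]$, with equality if $X$ is a function of $\bar J$.

The function $\bar J$ is Lipschitz. To see this, note that $\Lambda$ is nondecreasing and $1/f$ is Lipschitz. Hence there is a constant $L'$, depending only on $F$, such that $|A'|\le L'$ and $A(u)-L'u^2/2$ is concave. At each interior point, $\bar A$ either touches $A$ or is affine nearby. In both cases $\bar A(u)-L'u^2/2$ has a local affine majorant that touches it at that point, so this function is concave as well. Thus $\bar A'$ is nondecreasing, bounded by $L'$ and $L'$-Lipschitz. The function $I_k=\max\{\bar J,0\}$ therefore has the stated regularity.

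Let $D$ be a finite set that contains $0$ and on which $C_k$ is finite. Consider the rule that buys the smallest maximizer of $\bar J(V_k)q-C_k(q)$ over $D$, and gives the good to a uniformly random member among those with the largest $\bar J(v_i)$. This rule buys nothing when $\bar J(V_k)\le0$. Its interim allocation is a nondecreasing function of $\bar J$. For this rule, then, the left side of \eqref{dual} equals $\E\max_{q\in D}\{I_k(V_k)q-C_k(q)\}$. Letting $D$ increase to a dense subset of the domain of $C_k$, we obtain
\[
\E\sup_q\{I_k(V_k)q-C_k(q)\}\le\E[I_k(V_k)Q_k]-T_k\le\E[I_k(V_k)Q_k-C_k(Q_k)].
\]
The last expression is at most the first. So equality holds throughout, which proves both claims.
\end{proof}

Suppose now that $\gamma_1>0$. A lone bidder who wins with probability $q$ pays at most $\int_0^qw_1\,dz$. We define the \emph{discount} of a group of size $k$ relative to this tariff as $a_k=\int w_1s_k-T_k$. In a consortium auction it is the rebate. By \eqref{Rk},
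\begin{equation}\label{discount}
a_k=\int(w_1-w_k)\,s_k-\int\Delta_k(w_k)+r_k.
\end{equation}
Let $\bar q_k$ be the essential supremum of $Q_k$, let $\bar q=\min_{k\in S}\bar q_k$, and put $h(v)=\min\{\bar q,\,H(v)\one_{v>\rho}\}$. For some $k$ we have $w_k=1$ on $(\bar q,1)$, so lemma \ref{lem-loss} gives
\begin{equation}\label{top}
\|(1-w)\one_{z>\bar q}\|=O(\sqrt\lambda).
\end{equation}

\begin{lemma}\label{lem-discount}
Let $\gamma_1>0$. In a club-proof auction there are Lipschitz functions $d_k$ on $[0,1]$, one for each club size $k\in S$, such that:
\begin{enumerate}
\item[(a)] $0\le d_j\le d_k$ on $[0,\bar q]$ whenever $j\le k$;
\item[(b)] $|d_k'|=O(1)$ and $\|d_k'-(w-I_k(w))\|=O(\sqrt\lambda)$;
\item[(c)] $a_k=d_k(0)+\int d_k's_k=\E\,d_k(h(V_k))+O(\sqrt\lambda\,\|d_k'\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By lemma \ref{lem-score}, $C_k$ is finite on $[0,\bar q_k)$ and has slope in $[0,L]$ there. Put $c_k(z)=C_k'(z)$ for $z<\bar q_k$ and $c_k(z)=I_k(1)$ for $z\ge\bar q_k$. Define
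\[
d_k(q)=-C_k(0)+\int_0^q(w_1-c_k)\,dz.
\]

(a) We have $C_1(q)\le\int_0^qw_1\,dz$ for $q<\bar q_1$. This is immediate when $q$ is the winning probability of some lone bidder. Across a gap in these probabilities $w_1$ is constant, and the bound follows by randomizing between options on the two sides of the gap, including the option of staying away. Now $C_k\le C_j\le C_1$ gives (a) at $0$ and on $[0,\bar q)$. Continuity extends it to $\bar q$.

(b) Suppose that $0<s_k(z)<1$ and that $C_k$ is differentiable at $z$. By lemma \ref{lem-score}, $I_k(V_k)\ge c_k(z)$ almost surely on $\{Q_k>z\}$, and $I_k(V_k)\le c_k(z)$ almost surely on its complement. These events have probabilities $1-F(w_k(z))^k$ and $F(w_k(z))^k$. Since $I_k$ is continuous and nondecreasing, it follows that $c_k(z)=I_k(w_k(z))$. The same equality holds by definition when $s_k(z)=0$. When $s_k(z)=1$ we have $w_k(z)=0$, and so $|w_k(z)-w(z)|\ge\rho$. In all cases,
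\[
|c_k-I_k(w)|\le(L/\rho)\,|w_k-w|\quad\text{almost everywhere},
\]
and lemma \ref{lem-loss} gives (b).

(c) A convex function has no jump at a point where it has a subgradient. So $C_k(Q_k)=C_k(0)+\int_0^{Q_k}c_k\,dz$ almost surely, even when $Q_k=\bar q_k$. Thus $T_k=C_k(0)+\int c_ks_k$, which is the first equality. Next,
\[
\E\,d_k(h(V_k))=d_k(0)+\int d_k'\,s_k^*\one_{z<\bar q}.
\]
By lemma \ref{lem-loss} and \eqref{top}, $\|s_k-s_k^*\one_{z<\bar q}\|=O(\sqrt\lambda)$. The second equality follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Can the auctioneer keep Myerson's revenue?}

\begin{theorem}\label{thm-gap}
If $F$ is smooth and strictly regular and $\gamma_1>0$, then $\OPT<\Mye$.
\end{theorem}

\begin{proof}
Take a club-proof auction and a club size $k\in S$. Lemma \ref{lem-discount} gives $a_k\ge-O(\sqrt\lambda)$. Equation \eqref{discount} and lemma \ref{lem-loss} give $a_k\le-\int\Delta_k(w)+O(\sqrt\lambda+\lambda)$. The number $\int\Delta_k(w)$ is positive and does not depend on the auction, so $\lambda$ is bounded away from zero.
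\end{proof}

\begin{corollary}
If $F$ is smooth, strictly regular and log-concave, then $\OPT=\Mye$ if and only if $\gamma_1=0$.
\end{corollary}

\begin{proof}
Lemma \ref{lem-loss} gives $\OPT\le\Mye$. Now apply theorems \ref{thm-nolone} and \ref{thm-gap}.
\end{proof}

\subsection{How much must she lose?}

Fix $F$ and $\gamma$, and let $M=n\sum_kk\gamma_k$ be the expected number of bidders. By a \emph{large market} we mean a sequence of environments in which $n\to\infty$ and $N/n\to1$ uniformly. An example is $N=n$. Let $K$ be the size of a random bidder's group, so that $K=k$ with probability $p_k=k\gamma_k/\sum_jj\gamma_j$. Define
\[
\sigma^2(\gamma)=\inf\Big\{\Var\Big(K+\frac{\alpha_K}{K}\Big):\ (\alpha_k)_{k\in S}\text{ is nondecreasing and }\alpha_1=0\Big\}.
\]
This number is positive when $\gamma_1>0$, since $K+\alpha_K/K$ is $1$ for a lone bidder and at least $2$ otherwise. If $S=\{1,k\}$, it equals $p_1p_k(k-1)^2$.

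\begin{theorem}\label{thm-large}
Let $F$ be smooth and strictly regular, and let $\gamma_1>0$. In a large market,
\[
\Mye-\Club(\rho)\sim\frac{\E K-1}{f(1)\,M^2}
\qquad\text{and}\qquad
\Mye-\OPT\sim\frac{\sigma^2(\gamma)}{2f(1)\,M^3}.
\]
The second loss is attained asymptotically by consortium auctions with reserve score $\rho$ and scores $J_k(v)=v+\varepsilon_kv(1-v)$, where $\varepsilon_1=0$ and $\varepsilon_k>0$ for every club size.
\end{theorem}

\begin{proof}
Put $\tau=1/(f(1)M)$, $\omega=\tau/M^2$ and $y(z)=\ln(1/z)$. Note that $\int y^2=2$ and $\int y^3=6$. For each $x\ge0$ we have $H(1-\tau x)\to e^{-x}$. For large $n$ we also have $z\le H(w)\le F(w)^{n/2}$. Hence
\begin{equation}\label{scale}
(1-w)/\tau\to y\ \text{ pointwise},\qquad 0\le(1-w)/\tau\le O(y).
\end{equation}
Since $\Delta_k(1-x)=\big(\binom k2f(1)^2/3+o(1)\big)x^3$ as $x\to0$, dominated convergence gives
\begin{equation}\label{take}
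\int\Delta_k(w)=\big(k(k-1)+o(1)\big)\,\omega.
\end{equation}
With \eqref{club}, this proves the first formula. The second formula says that the least possible value of $n\lambda/\omega$ tends to $\sigma^2(\gamma)/2$.

\medskip
\emph{No auction loses less.} Take any sequence of club-proof auctions, and pass to a subsequence along which $n\lambda/\omega$ tends to its lower limit. We may assume that this limit is finite, so that $\lambda=O(M^{-4})$. By lemma \ref{lem-loss}, the functions
\[
\delta_k=(w-w_k)\,M/\tau
\]
are bounded in $L^2$, and $Ms_k\to ky$ in $L^2$. Pass to a further subsequence along which $\theta_k=\lim\int y\,\delta_k$ exists for every $k\in S$. We proceed in four steps.

\emph{Step 1: the cost of distortion.} We have $\phi'(1)=2$, and the density of $F^k$ at $1$ is $kf(1)$. So, given $\epsilon>0$, the inner integral in $\ell_k$ is at least $(1-\epsilon)kf(1)(w_k-w)^2$ on the set $G$ where both $w$ and $w_k$ lie in a suitable fixed neighborhood of $1$. The measure of $G$ tends to $1$. By Cauchy--Schwarz,
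\[
\frac{n\gamma_k\ell_k}{\omega}\ge(1-\epsilon)\,p_k\int_G\delta_k^2\,dz\ge(1-\epsilon)\,\frac{p_k}2\Big(\int_Gy\,\delta_k\,dz\Big)^2\longrightarrow(1-\epsilon)\,\frac{p_k\theta_k^2}{2}.
\]
Lemma \ref{lem-loss} now gives
\begin{equation}\label{variance}
\lim n\lambda/\omega\ge\tfrac12\E\,\theta_K^2\ge\tfrac12\Var(\theta_K).
\end{equation}

\emph{Step 2: the discounts.} We evaluate the terms of \eqref{discount}. The first is $\omega\int(\delta_k-\delta_1)Ms_k$. The last is $r_k=O(M^{-4})$. In the middle term, replacing $w_k$ by $w$ changes the integrand by $O\big(|w_k-w|(1-w)^2+|w_k-w|^3\big)$, and so it changes the integral by $O(M^{-4})$. Using \eqref{take}, we get
\begin{equation}\label{alpha}
a_k/\omega\to\alpha_k:=k\,(\theta_k-\theta_1-k+1).
\end{equation}
Thus $\alpha_1=0$ and $\theta_k=(\theta_1-1)+k+\alpha_k/k$. In view of \eqref{variance}, it remains to show that $\alpha$ is nondecreasing.

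\emph{Step 3: clubs face almost the same marginal prices as lone bidders.} Fix a club size $k$ and let $\eta=\|d_k'\|$. We claim that $\eta=o(1/M)$. If not, pass to a subsequence along which $M\eta$ is bounded away from zero. Let $e(v)=v-I_k(v)$. By lemma \ref{lem-discount}(b), $\|d_k'-e(w)\|=o(\eta)$, so $\|e(w)/\eta\|\to1$.

The functions $x\mapsto e(1-\tau x)/\eta$ are uniformly Lipschitz, by lemma \ref{lem-score}. They are bounded at $x=0$, by \eqref{scale} and the bound on $\|e(w)/\eta\|$. So they converge locally uniformly along a subsequence. By \eqref{scale} and dominated convergence, $d_k'/\eta$ then converges in $L^2$ to some $\xi$ with $\|\xi\|=1$.

We have $Ma_k/\eta\to0$ by \eqref{alpha}. Parts (a) and (c) of lemma \ref{lem-discount} therefore give
\[
0\le\frac{M\,d_k(0)}{\eta}=\frac{Ma_k}{\eta}-\int\frac{d_k'}{\eta}\,Ms_k\longrightarrow-k\int\xi y.
\]
So $\int\xi y\le0$ and $d_k(0)/\eta\to0$. Also $\bar q\to1$, by \eqref{top} and \eqref{scale}. Part (a) then shows that $\int_0^q\xi\,dz=\lim d_k(q)/\eta\ge0$ for every $q<1$. But
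\[
\int\xi y=\int_0^1\frac1q\Big(\int_0^q\xi\,dz\Big)\,dq.
\]
Hence $\int_0^q\xi\,dz=0$ for all $q$, which contradicts $\|\xi\|=1$. This proves the claim.

\emph{Step 4: larger clubs get larger discounts.} By step 3 and lemma \ref{lem-discount}(c),
\[
a_k=\E\,d_k(h(V_k))+o(\omega)
\]
for every club size $k$. In particular $\alpha_k\ge0$. Let $j<k$ be club sizes, and fix $u\in(0,1)$. For $v\le u$, the quantity $h(v)\le H(u)$ is exponentially small in $n$, so $d_j(h(v))=d_j(0)+o(\omega)$ uniformly. Taking $u=1/2$ and using $d_j(h(\cdot))\ge0$ shows that $d_j(0)=O(\omega)$.

Now take $u$ so close to $1$ that the density of $V_k$ is at least that of $V_j$ on $[u,1]$. By lemma \ref{lem-discount}(a),
\[
a_k-a_j\ge\E\,d_j(h(V_k))-\E\,d_j(h(V_j))-o(\omega)\ge-d_j(0)\big(F(u)^j-F(u)^k\big)-o(\omega).
\]
Divide by $\omega$, let $n\to\infty$, and then let $u\to1$. We obtain $\alpha_k\ge\alpha_j$, which completes the lower bound on the loss.

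\medskip
\emph{Consortium auctions lose no more.} Fix a strictly increasing sequence $(\alpha_k)_{k\in S}$ with $\alpha_1=0$, and let
\[
m_k=k-1+\alpha_k/k,\qquad\varepsilon_k=m_k/(2M).
\]
Use the scores in the statement of the theorem, the reserve score $\rho$, and the rebates $a_k=\underline a_k$. For large $M$, both $J_k$ and $\Lambda_k$ increase strictly from $0$ to $1$, so condition (i) of lemma \ref{lem-suff} holds. We evaluate truthful play, for which $r_k=0$ and $a_1=0$, and then check condition (ii).

The best rival score has distribution function $\tilde H(b)=\Psi\big(\sum_k\gamma_kF(J_k^{-1}(b))^k\big)\le H(b)$. We have $w_1=\max\{\rho,\tilde H^{-1}\}$ and $w_k=J_k^{-1}(w_1)$, so that
\begin{equation}\label{shift}
w_1-w_k=\varepsilon_kw_k(1-w_k).
\end{equation}
For $z\ge H(\rho)$ neither reserve binds, and therefore
\begin{equation}\label{balance}
\sum_k\gamma_kF(w_k)^k=\Psi^{-1}(z)=\sum_k\gamma_kF(w)^k.
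\end{equation}
For smaller $z$ we have $\phi(w)=0$. So the last term of \eqref{loss} vanishes, and $\lambda=\sum_k\gamma_k\ell_k$.

For $z\ge H(\rho)$, equation \eqref{balance} places $w$ between $\min_kw_k$ and $w_1$. With \eqref{shift} this gives $|w_k-w|=O((1-w)/M)$. The same bound holds for smaller $z$, where $w=\rho\le w_1(z)\le w_1(H(\rho))$. Hence $|\delta_k|=O(y)$.

For fixed $z$, equation \eqref{shift} gives $\delta_k-\delta_1\to m_ky/2$. Applying the mean value theorem to \eqref{balance} gives $\sum_kp_k\delta_k\to0$. Thus $\delta_k\to(m_k-\E m_K)\,y/2$, and by dominated convergence
\[
n\lambda/\omega\longrightarrow\sum_kp_k\int\frac{(m_k-\E m_K)^2y^2}{4}=\frac12\Var\Big(K+\frac{\alpha_K}{K}\Big).
\]
The computation in step 2 did not use club-proofness, and here $\theta_k-\theta_1=m_k$. So $a_k/\omega\to\alpha_k$. For large $M$ the rebates therefore increase in $k$, starting from $a_1=0$, and lemma \ref{lem-suff} shows that the auction is club-proof. Finally, strictly increasing sequences approach the infimum that defines $\sigma^2(\gamma)$. Letting $\alpha$ approach that infimum slowly as $M$ grows completes the proof.
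\end{proof}

For example, take uniform valuations, with lone bidders and pairs equally likely. Then the coordinators take about $2/(3M^2)$ from a standard auction with the optimal reserve, while the best club-proof auction loses about $1/(9M^3)$.

The direction of the bias is opposite to the usual one. A club is a stronger buyer than a lone bidder, and optimal auctions usually handicap the stronger buyer. Here the club's bid is marked up. The markup is available only to a club that shows its members, and so it makes hiding them costly.

\section{Discussion}\label{discussion}

\subsection{Tolerating Clubs}

The auctioneer might prefer to let the coordinators operate. Suppose that they run symmetric truthful protocols that give nonnegative utilities and nonnegative expected profit. Suppose also that no coordinator could earn more while leaving every type of every member at least as well off. Our upper bounds on revenue still hold in this case. One reads $T_k$ as the payment that reaches the auctioneer, and ``profit'' as the increase in profit. The proofs are otherwise unchanged.

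\subsection{Threats}

We have assumed that a bidder who declines an invitation gets his equilibrium utility. Giving coordinators further powers only shrinks the set of club-proof auctions, so the upper bounds survive. Our constructions do rely on the assumption. We make no claim that they withstand a coordinator who commits to bid aggressively against a member who declines.

\subsection{Payments by Losers}

Consortium auctions are individually rational at the interim stage, but a losing bidder may have to pay. They also depend on the distributions of valuations, of group sizes and of the number of groups. We have not determined what can be achieved under ex post individual rationality. Nor have we found the exact optimum in a market of fixed size with lone bidders.

\section{Conclusion}\label{conclusion}

We have asked whether a change of auction can undo the damage done by bidding clubs that hide their members. Within the model of section \ref{model}, there are three answers.
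\begin{enumerate}
\item If every bidder belongs to a club and $F$ is log-concave, all of the damage can be undone.
\item If some bidders may be alone, none of it can be undone by an efficient auction.
\item If some bidders may be alone, $F$ is smooth and strictly regular, and the market is large, then a small bias toward clubs undoes all but a fraction of order $1/M$. No auction improves on the leading term of the remaining loss.
\end{enumerate}

\end{document}
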